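\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\ideal}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\large{\bf The Exact Order of Tightness of SOS Relaxations\\
for One-Layer ReLU Network Verification\\
with an Arbitrary Input-Sharing Graph}
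\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\vspace{3mm}

{\footnotesize
\noindent{\bf Abstract:}
Azuma, Kim, and Yamashita introduced the input-sharing graph of a one-layer ReLU
network over a box and sought conditions on this graph that make a low-order
sums-of-squares (SOS) relaxation tight. They studied matchings with regular
rank-one edges and left forests, cycles, and higher shared rank open.
We answer the question for every graph and every order, using the formulation
with one activation bit per unit.
The order-$\omega$ relaxation is tight for all networks and objectives with
input-sharing graph $H$ if and only if the star $K_{1,\omega}$ is not a minor of
$H$. Thus orders $1$, $2$, and $3$ correspond exactly to edgeless graphs,
matchings, and disjoint unions of paths and cycles.
No fixed order suffices for forests, with or without activation bits, even when
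all edges are regular and of rank one.
Other relaxations cannot avoid this obstruction: a minor-closed class of graphs
admits exact semidefinite formulations of polynomial size if and only if it
omits a star, and in that case linear formulations suffice.
We also show that a stronger regularity condition makes treewidth the deciding
parameter, so that forests become tight at order $2$, whereas for deep networks
the order is linear in the number of units on every connected graph.

\medskip
\noindent{\bf Keywords:} ReLU network verification; sums-of-squares relaxation;
input-sharing graph; graph minor; max leaf number; extended formulation.\\
\noindent{\bf Mathematics Subject Classification:} 90C22; 90C23; 90C26; 05C83; 68T07.

\noindent\hrulefill\par}

\section{Introduction}\label{sec:intro}

A neural network can be trusted in a safety-critical task only if its output is
known to stay within prescribed limits for all admissible inputs.
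Computing the best limits is NP-hard \cite{Katz,FGS}, and verifiers therefore rely
on mixed-integer programming \cite{Tjeng,Anderson}, semidefinite relaxations
\cite{Raghunathan,Fazlyab}, or the sums-of-squares (SOS) hierarchy and its sparse
variants \cite{Lasserre,Waki,Newton}. See \cite{Zhang,Mao} for results on when
such relaxations are exact, and \cite{FGHS} for hardness in terms of the input
dimension. This paper determines how the sparsity pattern of a network governs
the order at which the SOS hierarchy becomes exact.

We consider the one-layer network
\[
v=Wu+b,\qquad x=\relu(v),\qquad
u\in\mathcal U:=\{u\in\R^{n_0}\mid \underline u\le u\le\bar u\},
\]
with $n_1$ units, and the verification problem
\begin{equation}\label{eq:problem}
\gamma^*:=\max\{f(u,x)\mid u\in\mathcal U,\ x=\relu(Wu+b)\}
\end{equation}
for an affine objective $f$. The \emph{input-sharing graph} $H$ has the units as
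its vertices, and two units are adjacent if they depend on a common input.

Our starting point is the work of Azuma, Kim, and Yamashita.
In \cite{AKY1} they studied the tightness of a semidefinite relaxation for
diagonal $W$, where $H$ has no edges. In \cite{AKY2} they introduced $H$, set
the goal of finding graph conditions for tightness, and treated order $2$ when
$H$ is a matching, under further hypotheses on the weights and the objective.
They left open the cases of forests, of graphs with cycles, and of edges whose
shared inputs act through more than one direction.

We give a necessary and sufficient condition at every order.
Let $\lambda(H)$ be the largest $k$ such that the star $K_{1,k}$ is a minor of
$H$. For a connected graph with at least three vertices, this is the largest
number of leaves in a spanning tree. We prove that
\begin{center}
\emph{the least order that is tight for all instances with graph $H$ is exactly
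$\lambda(H)+1$.}
\end{center}
The relaxation in this statement adds one activation bit per unit, and the
associated single-unit constraints, to the formulation of \cite{AKY2}.
Some addition is unavoidable, since that formulation can lack an exact
certificate even for one unit (Remark~\ref{rem:bits}).
Our upper bounds use the bits. Our lower bounds hold with or without them.

The answer is not treewidth, the parameter that usually governs sparse
relaxations. The reason is that units with negative objective coefficients can
act as linear constraints. A connected set of such units can add up signals from
all of its neighbors, and it then couples these neighbors as in a knapsack
problem. The main theorem says that nothing worse can happen.

Our contributions are the following.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item We construct block-sparse certificates of order $\lambda(H)+1$, with no
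hypothesis on the weights or the objective. The construction solves
\eqref{eq:problem} in time $2^{\lambda(H)}$ times a polynomial
(Corollary~\ref{cor:upper}).
\item On every graph $H$ with an edge, we construct an instance that is not
tight at order $\lambda(H)$. This completes the characterization
(Theorem~\ref{thm:main}) and gives a negative answer for forests under the
hypotheses of \cite{AKY2} (Corollary~\ref{cor:forest}).
\item We show that star minors obstruct all exact linear and semidefinite
formulations. This yields a dichotomy for minor-closed classes
(Theorem~\ref{thm:size}).
\item We identify the deciding parameter in two neighboring settings. It is
treewidth under a stronger form of regularity (Theorem~\ref{thm:regular}), and
it is the size of a connected component for networks of arbitrary depth
(Theorem~\ref{thm:deep}).
\end{enumerate}

Several of our tools are known. Multiplication by Boolean factors is due to
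Sherali and Adams \cite{SA}, and its use along a tree decomposition appears in
\cite{WJ,BM}. The elimination of continuous components was used for
mixed-integer programs by Ganian, Ordyniak, and Ramanujan \cite{GOR}, and for
box-constrained polynomial optimization by Khajavirad \cite{Kh1,Kh2}.
These works give sufficient conditions for tractability once the discrete
variables have been identified. Our lower bound builds on the minimum knapsack
example of Cheung \cite{Cheung} and of Kurpisz, Lepp\"anen, and Mastrolilli
\cite{KLM}. The new points are that star minors control the elimination for all
objectives at once, and that any star minor realizes the knapsack example
without loss of degree. For this reason the two bounds coincide on every graph.

Section~\ref{sec:prelim} defines the relaxation, and Section~\ref{sec:graph}
develops the graph notions. Section~\ref{sec:upper} constructs the certificates.
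Section~\ref{sec:lower} proves the lower bounds and the main theorem.
Section~\ref{sec:other} treats regular networks and deep networks, and
Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:example} works out the smallest graph on which order $2$ fails.

\section{Problem Formulation and SOS Relaxations with Activation Bits}
\label{sec:prelim}

\subsection{Semialgebraic formulation of the verification problem}

Let $V$ be the set of units. We regard $v_j=W_{j:}u+b_j$ as an affine polynomial
in $u$, and we put $S_j:=\{k\mid W_{jk}\ne0\}$. Up to an additive constant, the
objective is
\[
f(u,x)=\alpha^\top x+\delta^\top u .
\]
As in \cite{AKY2}, units whose pre-activation has constant sign on $\mathcal U$
have been eliminated. They account for the term $\delta^\top u$, and every
$\delta$ arises in this way. The remaining units are called \emph{undecided}.
An \emph{instance} consists of a network, a box, and an objective. The set
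\[
\G:=\{(u,x)\mid u\in\mathcal U,\ x=\relu(Wu+b)\}
\]
is a finite union of polytopes, so $\conv(\G)$ is a polytope.

We introduce a bit $s_j$ for each unit and write $z=(u,x,s)$. The inequality
constraints $g_\ell(z)\ge0$ are given by
\begin{align}
&u_k-\underline u_k,\quad \bar u_k-u_k &&(k=1,\dots,n_0),\label{eq:box}\\
&x_j,\quad x_j-v_j &&(j\in V),\label{eq:relu}\\
&s_jg,\quad (1-s_j)g &&(j\in V,\ k\in S_j,\
  g\in\{u_k-\underline u_k,\ \bar u_k-u_k\}),\label{eq:prod}
\end{align}
and the equality constraints $h_r(z)=0$ are given by
\begin{equation}\label{eq:eq}
s_j^2-s_j,\qquad x_j-s_jv_j,\qquad x_j(x_j-v_j)\qquad(j\in V).
\end{equation}
The feasible set projects onto $\G$. We call \eqref{eq:box} the \emph{box
generators}, and \eqref{eq:box}--\eqref{eq:relu} the \emph{linear generators}.
Each constraint involves at most one unit. When the products $s_ju_k$ are
linearized, one obtains the ideal extended formulation of a single ReLU
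described in \cite{Anderson}.

\subsection{SOS certificates and a polyhedral class of certificates}

Fix an order $\omega\ge1$. Let $\ideal_\omega$ consist of the sums
$\sum_r\tau_rh_r$ in which every term has degree at most $2\omega$. Let
$\Q_\omega$ consist of the polynomials
\[
\sigma_0+\sum_\ell\sigma_\ell g_\ell+q\qquad(q\in\ideal_\omega),
\]
where $\sigma_0$ and the $\sigma_\ell$ are SOS and every term has degree at most
$2\omega$. With $p_\gamma:=\gamma-f$, the order-$\omega$ bound is
\[
\gamma^{(\omega)}:=\inf\{\gamma\mid p_\gamma\in\Q_\omega\}.
\]
It is nonincreasing in $\omega$ and at least $\gamma^*$. The order $\omega$ is
\emph{tight} if $\gamma^{(\omega)}=\gamma^*$.

The relaxations of \cite{AKY2} use only the linear generators and the equations
$x_j(x_j-v_j)=0$. Every lower bound on $\gamma^{(\omega)}$ therefore applies to
them as well.

\begin{remark}[the need for activation bits]\label{rem:bits}
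Take one unit $v=u_1-u_2$ on $[0,1]^2$ and $f=x-u_1$, so that $\gamma^*=0$.
Suppose that $u_1-x$ had a certificate, of any order, built from the linear
generators and $x(x-v)$ alone. Every term would vanish at the origin, and an SOS
polynomial that vanishes at a point has zero gradient there. Comparing linear
parts would express $u_1-x$ as a nonnegative combination of $u_1$, $u_2$, $x$,
and $x-v$. The coefficient of $x$ makes this impossible.
In particular, the one-unit certificates over rectangles invoked in \cite{AKY2}
do not exist for all affine objectives. Our proofs use no result of
\cite{AKY1,AKY2}.
\end{remark}

For $X\subseteq V$ and $a\in\{0,1\}^X$, define
\[
\chi_{X,a}:=\prod_{j\in X:\,a_j=1}s_j\prod_{j\in X:\,a_j=0}(1-s_j).
\]
For Boolean $s$, this is the indicator of $s_X=a$.

\begin{lemma}[elementary certificates]\label{lem:elementary}
A polynomial of degree at most $2\omega$ that vanishes for all Boolean $s$ and
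all real $(u,x)$ belongs to $\ideal_\omega$. Moreover, $\Q_\omega$ contains
\begin{enumerate}[label=\rm(\alph*),leftmargin=28pt]
\item $\chi_{X,a}$, if $|X|\le\omega$;
\item $\chi_{X,a}\,g$, if $|X|\le\omega-1$ and $g$ is a linear generator;
\item $\chi_{X,a}\,g$, if $|X|\le\omega$ and $g$ is a box generator of an input
$k\in S_j$ for some $j\in X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Division by the polynomials $s_j^2-s_j$ does not increase the degree. It leaves
a remainder that is multilinear in $s$, and such a remainder is zero if it
vanishes for all Boolean $s$. This proves the first claim.
Modulo $\ideal_\omega$, we may thus replace $\chi_{X,a}$ by its square in (a)
and (b). In (c), we square all factors except the one containing $s_j$, and
combine that factor with $g$ to obtain a generator \eqref{eq:prod}.
\end{proof}

Let $\Lc_\omega\subseteq\Q_\omega$ be the sum of $\ideal_\omega$ and the convex
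cone generated by the polynomials in (a)--(c). Membership in $\Lc_\omega$ is a
linear program. All of our certificates lie in this smaller cone.

\section{The Input-Sharing Graph, Star Minors, and the Torso}\label{sec:graph}

\subsection{The input-sharing graph and its star minors}

The input-sharing graph is $H=(V,E)$, where distinct units $i,j$ are adjacent if
$S_i\cap S_j\ne\emptyset$. Let $T_j\subseteq S_j$ be the set of \emph{private}
inputs of $j$, namely those used by no other unit.

We recall two hypotheses from \cite{AKY2}. An edge $\{i,j\}$ is a \emph{regular
rank-one edge} if the rows $i$ and $j$ of $W$ are parallel on $S_i\cap S_j$, and
each of $v_i,v_j$ still takes both signs after the inputs in $S_i\cap S_j$ have
been fixed arbitrarily. The \emph{reduced-objective condition} for this edge
requires $\delta$ to be parallel to the corresponding weights on each of $T_i$,
$T_j$, and $S_i\cap S_j$.

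For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ that have
a neighbor in $C$.

\begin{definition}[star-minor number]
We set
\[
\lambda(H):=\max\{|\partial C|\mid \emptyset\ne C\subseteq V,\
H[C]\text{ is connected}\}.
\]
\end{definition}

Contracting $C$ produces a star with $|\partial C|$ leaves. Conversely, if $C$ is
the central branch set of a $K_{1,k}$ minor, then each other branch set meets
$\partial C$. Hence $K_{1,k}$ is a minor of $H$ exactly when $k\le\lambda(H)$.
For $d\in\{0,1,2\}$, we have $\lambda(H)\le d$ exactly when $H$ has maximum
degree at most $d$. On trees of maximum degree $3$, however, $\lambda$ is
unbounded.

\subsection{The torso of an instance and its treewidth}

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag,
to each node of a tree. Each edge must lie in some bag, and the bags containing
any given vertex must form a nonempty subtree. The \emph{treewidth} $\tw$ is the
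least possible value of the largest bag size minus one; we take it to be $0$ for
the graph without vertices. Every clique is contained in a bag.

The objective divides the units into
\[
P:=\{j\in V\mid\alpha_j\ge0\},\qquad N:=\{j\in V\mid\alpha_j<0\}.
\]
If $C$ is a connected component of $H[N]$, then $\partial C\subseteq P$.

\begin{definition}[torso and width]
The \emph{torso} $H_P$ is obtained from $H[P]$ by making $\partial C$ a clique
for every component $C$ of $H[N]$. The \emph{width} $w$ of the instance is the
largest of $\tw(H_P)$ and the numbers $|\partial C|$ for these components.
\end{definition}

\begin{proposition}[star minors bound the width]\label{prop:width}
For every objective, $w\le\lambda(H)$. A tree decomposition of $H_P$ with bags of
size at most $\lambda(H)+1$ can be found in polynomial time.
\end{proposition}

\begin{proof}
The bound $|\partial C|\le\lambda(H)$ holds by definition. For the torso, we may
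assume that $H$ is connected and $P\ne\emptyset$.

Choose any $j_1\in P$. Given $j_1,\dots,j_i$, let $D_i$ consist of these vertices
and of all components of $H[N]$ adjacent to one of them. Then
$\partial D_i\subseteq P$. If $\partial D_i\ne\emptyset$, choose
$j_{i+1}\in\partial D_i$. Each $H[D_i]$ is connected by induction, and the
process stops only when $D_i=V$. Thus it enumerates $P$.

Arrange the bags $\{j_i\}\cup\partial D_i$ along a path. Each has size at most
$\lambda(H)+1$. If $\{j_i,j_l\}$ is an edge of $H_P$ with $i<l$, then $j_l$ is
adjacent in $H$ to $j_i$ or to a component of $H[N]$ contained in $D_i$. Hence
$j_l\in\partial D_i$, and the edge lies in the $i$th bag. Finally, a vertex that
enters the boundary remains there until it is chosen, and it appears in no bag
after that step. So the bags containing it are consecutive.
\end{proof}

\section{Block Decomposition and Assembly of Certificates}\label{sec:upper}

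In this section we fix the bits of the units in $P$. The problem then splits into
linear programs, each of which depends on few bits. We combine their dual
solutions along a tree decomposition of the torso.

\subsection{Local linear programs and the optimal value}

A \emph{block} $B$ consists of a set $I_B$ of inputs and a set $J_B\subseteq N$
of units. We use two kinds of blocks.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Each component $C$ of $H[N]$ gives a block with $J_B=C$ and
$I_B=\bigcup_{j\in C}S_j$.
\item Each input $k$ used by no unit of $N$ gives a block with $J_B=\emptyset$
and $I_B=\{k\}$.
\end{enumerate}
Distinct components of $H[N]$ share no input. Therefore every input and every
unit of $N$ belongs to exactly one block. Put
\[
X_B:=\{j\in P\mid S_j\cap I_B\ne\emptyset\}.
\]
In case (i), $X_B=\partial C$. In both cases, $X_B$ is a clique of $H_P$.

For $a\in\{0,1\}^{X_B}$, define the local objective
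\[
f_{B,a}:=\sum_{k\in I_B}\Bigl(\delta_k+\sum_{j\in X_B}\alpha_ja_jW_{jk}\Bigr)u_k
+\sum_{j\in J_B}\alpha_jx_j .
\]
Let $m_B(a)$ be its maximum subject to the box constraints of $I_B$ and the
constraints $x_j\ge0$, $x_j\ge v_j$ for $j\in J_B$. This linear program is
feasible, and it is bounded because $\alpha_j<0$ on $J_B$. Finally, set
\[
\Phi(a):=\sum_{j\in P}\alpha_jb_ja_j+\sum_Bm_B(a_{X_B})
\qquad(a\in\{0,1\}^P).
\]

\begin{proposition}[value decomposition]\label{prop:value}
For $f=\alpha^\top x+\delta^\top u$, we have $\gamma^*=\max_a\Phi(a)$.
\end{proposition}

\begin{proof}
For $j\in P$, the term $\alpha_j\relu(v_j)$ is the maximum of $\alpha_ja_jv_j$
over $a_j\in\{0,1\}$. For $j\in N$, it is the maximum of $\alpha_jx_j$ over
$x_j\ge0$, $x_j\ge v_j$. Hence $\gamma^*$ is the maximum of
\begin{equation}\label{eq:split}
\delta^\top u+\sum_{j\in P}\alpha_ja_jv_j+\sum_{j\in N}\alpha_jx_j
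=\sum_{j\in P}\alpha_jb_ja_j+\sum_Bf_{B,a_{X_B}}
\end{equation}
over $a$, $u$, and $x_N$ under these constraints. For fixed $a$, distinct blocks
have no variable in common, so the maximum is $\Phi(a)$.
\end{proof}

\subsection{From local dual solutions to a global certificate}

The next lemma is the usual dynamic programming argument on a tree
decomposition.

\begin{lemma}[nonnegative splitting]\label{lem:dp}
Let $Y_1,\dots,Y_m$ be the bags of a tree decomposition of $H_P$. If
$\sum_i\Psi_i(a_{Y_i})\ge0$ for all $a\in\{0,1\}^P$, then the functions $\Psi_i$
can be made nonnegative without changing their sum.
\end{lemma}

\begin{proof}
The case $m=1$ is clear. Otherwise, let $Y_i$ be a leaf bag with neighbor $Y_l$.
Let $\mu$ be the minimum of $\Psi_i$ over the coordinates in $Y_i\setminus Y_l$,
regarded as a function of $a_{Y_i\cap Y_l}$. Replace $\Psi_i$ by
$\Psi_i-\mu\ge0$ and $\Psi_l$ by $\Psi_l+\mu$.
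The coordinates in $Y_i\setminus Y_l$ occur in no other bag. Thus the sum over
the remaining bags is the minimum of the original sum over these coordinates,
and it is nonnegative. Induction completes the proof.
\end{proof}

\begin{theorem}[certificates from the width]\label{thm:upper}
Every instance of width $w$ satisfies $p_{\gamma^*}\in\Lc_{w+1}$.
\end{theorem}

\begin{proof}
Let $\omega=w+1$, and take a tree decomposition of $H_P$ whose bags $Y_i$ have
size at most $\omega$. Each $X_B$ lies in a bag. By Proposition~\ref{prop:value}
and Lemma~\ref{lem:dp},
\[
\gamma^*-\Phi(a)=\sum_i\Psi_i(a_{Y_i})\qquad\text{with all }\Psi_i\ge0 .
\]
Together with \eqref{eq:split}, this shows that for Boolean $s$ and arbitrary
$(u,x)$,
\begin{align}
p_{\gamma^*}={}&\sum_i\sum_{a\in\{0,1\}^{Y_i}}\Psi_i(a)\,\chi_{Y_i,a}
+\sum_B\sum_{a\in\{0,1\}^{X_B}}\chi_{X_B,a}\,\bigl(m_B(a)-f_{B,a}\bigr)
\notag\\
&-\sum_{j\in P}\alpha_j(x_j-s_jv_j).\label{eq:certificate}
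\end{align}
Both sides have degree at most $\omega+1\le2\omega$. Their difference therefore
lies in $\ideal_\omega$ by Lemma~\ref{lem:elementary}.

The first sum is a nonnegative combination of polynomials of type (a), and the
last sum lies in $\ideal_\omega$. By linear programming duality,
$m_B(a)-f_{B,a}$ is a nonnegative combination of the linear generators of $B$.
If $B$ is of kind (i), or if $X_B=\emptyset$, then $|X_B|\le\omega-1$ and the
resulting terms are of type (b). Otherwise, $B$ consists of a single input that
is used by every unit of $X_B$, and $|X_B|\le\omega$. The resulting terms are
then of type (c).
\end{proof}

\begin{corollary}[upper bounds in terms of the graph]\label{cor:upper}
Let an instance have input-sharing graph $H$, and let $\omega=\lambda(H)+1$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=28pt]
\item We have $p_{\gamma^*}\in\Lc_\omega$.
\item For rational data, $\gamma^*$ can be computed in time $2^{\lambda(H)}$
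times a polynomial in the input length.
\item The polytope $\conv(\G)$ has a linear extended formulation of size
$(n_0+n_1)^{O(\omega)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:width} and Theorem~\ref{thm:upper}.
For (b), solve the at most $2^\omega$ linear programs of each block. Then
maximize $\Phi$ by dynamic programming on the decomposition from
Proposition~\ref{prop:width}.

For (c), consider the linear functionals $\Lambda$ on polynomials of degree at
most $2\omega$ that satisfy $\Lambda(1)=1$ and are nonnegative on $\Lc_\omega$.
They form a polyhedron of the stated size. Its image under
$\Lambda\mapsto(\Lambda(u),\Lambda(x))$ contains $\G$, as one sees from point
evaluations. By (a), the image satisfies every linear inequality valid on $\G$.
It therefore equals $\conv(\G)$.
\end{proof}

\section{Obstructions from Star Minors and the Main Theorem}\label{sec:lower}

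We now show that the order in Corollary~\ref{cor:upper} cannot be lowered on any
graph. We first embed a knapsack set in a face of $\conv(\G)$. We then show that
the relaxation cannot exclude a point that violates the knapsack constraint
slightly. The embedding is affine in all variables, including the bits, and so
it preserves degrees.

\subsection{A knapsack set inside a network with prescribed graph}

\begin{lemma}[knapsack embedding]\label{lem:embed}
Let $1\le k\le\lambda(H)$, let $c_1,\dots,c_k>0$, and let
$0<\theta<\bar c:=\sum_ic_i$. There exist a network of undecided units with
input-sharing graph $H$, a unit $r$, an affine function $\psi(u,x)$, and an
affine map $\xi\mapsto z(\xi)$ on $\R^k$ with the following properties.
\begin{enumerate}[label=\rm(\alph*),leftmargin=28pt]
\item For $\xi\in\{0,1\}^k$, the point $z(\xi)$ satisfies $\psi=0$ and
$x_r-v_r=c^\top\xi-\theta$. It satisfies all constraints
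\eqref{eq:box}--\eqref{eq:eq} except possibly $x_r-v_r\ge0$.
\item We have $\psi\ge0$ on $\G$. Its zeros in $\G$ are the $(u,x)$-parts of the
points $z(\xi)$ with $\xi\in\{0,1\}^k$ and $c^\top\xi\ge\theta$.
\item There are inputs $t_1,\dots,t_k$ such that $t_i=\xi_i$ at $z(\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a connected set $C$ and a set $L=\{1,\dots,k\}\subseteq\partial C$. Take a
spanning tree of $H[C]$ with a root $r$, and attach each vertex of $L$ to one of
its neighbors in $C$. Call the resulting rooted tree $T$.

The network has an input $p_j$ for each $j\in V$ and an input $t_e$ for each
$e\in E$. If $e$ joins a vertex $j$ of $T$ to its parent, we also write $t_j$ for
$t_e$. The box is
\begin{gather*}
t_i\in[0,1],\quad p_i\in[-2,1]\quad(i\in L),\qquad
t_j\in[-\bar c,\bar c]\quad(j\in C\setminus\{r\}),\\
p_j\in[0,2]\quad(j\notin L),\qquad t_e\in[0,1]\quad(e\notin T).
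\end{gather*}
Let $\nu_j$ be the sum of $t_e$ over the edges $e\notin T$ incident to $j$. For
$j\in C$, let $y_j$ be the sum of $c_it_i$ over the children $i\in L$ of $j$,
plus the sum of $t_i$ over its children $i\in C$. Define
\[
v_j:=p_j+\nu_j+
\begin{cases}
t_j&(j\in L),\\
t_j-y_j&(j\in C\setminus\{r\}),\\
\theta-y_r&(j=r),\\
-1&(j\notin C\cup L).
\end{cases}
\]
Each $t_e$ occurs at exactly the two ends of $e$, so the input-sharing graph is
$H$. Each $v_j$ takes both signs. For $j=r$, this holds because $y_r$ takes the
values $0$ and $\bar c$.

Set
\[
\psi:=x_r+\sum_{e\notin T}t_e+\sum_{j\notin L}p_j
+\sum_{j\in C\setminus\{r\}}(2x_j-v_j)
+\sum_{i\in L}\bigl(2+\nu_i-(2x_i-v_i)\bigr).
\]
Define $z(\xi)$ as follows. For $i\in L$, put
\[
t_i=s_i=\xi_i,\qquad p_i=3\xi_i-2,\qquad x_i=2\xi_i .
\]
For $j\in C\setminus\{r\}$, let $t_j$ be the sum of $c_i\xi_i$ over the
descendants $i\in L$ of $j$. All remaining coordinates are zero.
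At this point, $v_i=4\xi_i-2$ on $L$, $v_j=0$ on $C\setminus\{r\}$,
$v_r=\theta-c^\top\xi$, and $v_j=-1$ elsewhere. Properties (a) and (c) follow by
substitution.

On $\G$ we have $2x_j-v_j=|v_j|$. For $i\in L$, we also have
$|v_i|\le|t_i+p_i|+\nu_i\le2+\nu_i$. Hence every term of $\psi$ is nonnegative.
Suppose that all terms vanish. Then $t_e=0$ for $e\notin T$, $p_j=0$ for
$j\notin L$, and $(t_i,p_i)\in\{(0,-2),(1,1)\}$ for $i\in L$.
The equations $v_j=0$ on $C\setminus\{r\}$ determine the remaining inputs from
the leaves upward. The point is thus given by $z(\xi)$ with $\xi_i=t_i$, and
$x_r=0$ means $c^\top\xi\ge\theta$. Together with (a), this proves (b).
\end{proof}

\subsection{A gap at order $k$}

We isolate two arguments that will be used again in Section~\ref{sec:other}.

\begin{lemma}[exact penalty]\label{lem:penalty}
Let $f_0$ and $\psi$ be affine. Suppose that $\psi\ge0$ on $\G$ and that
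$\mathcal Z:=\{(u,x)\in\G\mid\psi=0\}$ is nonempty. Then
$\max_{\G}(f_0-M\psi)=\max_{\mathcal Z}f_0$ for all large $M$.
\end{lemma}

\begin{proof}
The maximum over $\G$ is attained at one of the finitely many vertices of
$\conv(\G)$, all of which lie in $\G$. For large $M$, no vertex with $\psi>0$ is
optimal.
\end{proof}

\begin{lemma}[a slightly infeasible point]\label{lem:gap}
Let $g$ be a linear generator, and let $\varepsilon,\kappa,\rho>0$.
Let $z^1,\dots,z^m$ be feasible points with $g(z^i)\ge1/2$ and
$f(z^i)\ge-\rho$. Let $z^0$ satisfy $g(z^0)=-\varepsilon$, $f(z^0)=0$, and all
constraints other than $g\ge0$. Suppose that
\begin{equation}\label{eq:extrapolate}
q(z^0)^2\le\kappa\sum_{i=1}^mq(z^i)^2
\qquad\text{whenever }\deg q\le\omega-1 .
\end{equation}
Then $\gamma^{(\omega)}\ge-2\kappa m\rho\varepsilon$.
\end{lemma}

\begin{proof}
Define $\Lambda(q):=q(z^0)+2\kappa\varepsilon\sum_{i=1}^mq(z^i)$. This functional
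vanishes on $\ideal_\omega$. It is nonnegative on squares, and on squares
multiplied by any generator other than $g$. In a certificate of order $\omega$,
the multiplier of $g$ is a sum of squares $q^2$ with $\deg q\le\omega-1$, and
\[
\Lambda(q^2g)\ge-\varepsilon q(z^0)^2+\kappa\varepsilon\sum_{i=1}^mq(z^i)^2\ge0 .
\]
So $\Lambda\ge0$ on $\Q_\omega$. If $p_\gamma\in\Q_\omega$, then
$\gamma\Lambda(1)\ge\Lambda(f)\ge-2\kappa m\rho\varepsilon$. The claim follows
because $\Lambda(1)\ge1$.
\end{proof}

We apply these lemmas to the knapsack constraint $\sum_i\xi_i\ge\varepsilon$ of
\cite{Cheung,KLM}.

\begin{theorem}[a star minor forces a gap]\label{thm:gap}
If $1\le k\le\lambda(H)$, there is an instance with input-sharing graph $H$ such
that $\gamma^*=-1$ and $\gamma^{(k)}\ge-1/2$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:embed} with $c_i=1$ and $\theta=\varepsilon:=1/(k4^{k+1})$,
and let
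\[
f:=-\sum_{i=1}^kt_i-M\psi .
\]
The zeros of $\psi$ in $\G$ correspond to the nonzero $\xi\in\{0,1\}^k$. By
Lemma~\ref{lem:penalty}, $\gamma^*=-1$ for large $M$.

If $\deg q\le k-1$, then $q(z(\xi))$ has degree at most $k-1$ in $\xi$. Each of
its monomials omits a variable, and so
\begin{equation}\label{eq:alternating}
\sum_{\xi\in\{0,1\}^k}(-1)^{\xi_1+\dots+\xi_k}\,q(z(\xi))=0 .
\end{equation}
Take $z^0=z(0)$, and let $z^1,\dots,z^m$ be the other $2^k-1$ points. By
\eqref{eq:alternating} and the Cauchy--Schwarz inequality,
\eqref{eq:extrapolate} holds with $\omega=k$ and $\kappa=2^k$. The remaining
hypotheses of Lemma~\ref{lem:gap} hold with $g=x_r-v_r$ and $\rho=k$. Therefore
$\gamma^{(k)}\ge-2k4^k\varepsilon=-1/2$.
\end{proof}

\begin{corollary}[forests with regular rank-one edges]\label{cor:forest}
For every $k\ge2$, there is an instance on the tree $K_{1,k}$ that is not tight
at order $k$, although each edge is a regular rank-one edge and satisfies the
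reduced-objective condition.
\end{corollary}

\begin{proof}
Take $C=\{r\}$, the center of the star, in the construction above. Then
$v_i=t_i+p_i$ and $v_r=\varepsilon+p_r-\sum_it_i$. Every private set and every
shared set is a single coordinate, so the rank-one and reduced-objective
conditions hold. Fix $t_i\in[0,1]$. Then $v_i$ ranges over $[t_i-2,t_i+1]$, and
$v_r$ ranges over $[\varepsilon-t_i-(k-1),\,\varepsilon-t_i+2]$. Both intervals
contain $0$ in their interior.
\end{proof}

\subsection{Main theorem for arbitrary graphs}

\begin{theorem}[main theorem]\label{thm:main}
For every graph $H$ and every order $\omega\ge1$, the following are equivalent.
\begin{enumerate}[label=\rm(\alph*),leftmargin=28pt]
\item Every one-layer instance with input-sharing graph $H$ satisfies
$\gamma^{(\omega)}=\gamma^*$.
\item Every such instance satisfies $p_{\gamma^*}\in\Lc_\omega$.
\item The star $K_{1,\omega}$ is not a minor of $H$.
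\end{enumerate}
The least order with these properties is $\lambda(H)+1$.
\end{theorem}

\begin{proof}
Condition (c) says that $\omega\ge\lambda(H)+1$. It implies (b) by
Corollary~\ref{cor:upper}, and (b) implies (a) because
$\Lc_\omega\subseteq\Q_\omega$. If (c) fails, then Theorem~\ref{thm:gap} with
$k=\omega$ shows that (a) fails.
\end{proof}

In particular, order $2$ is tight on matchings with no rank, regularity, or
objective condition, and matchings are the only graphs with this property.
Paths with at least three vertices and cycles require exactly order $3$,
whatever their length.

\begin{remark}
Omitting the generators \eqref{eq:prod} costs at most one order. Indeed, a
polynomial of type (c) in Lemma~\ref{lem:elementary} is of type (b) at the next
order. The least order is then $\lambda(H)+1$ or $\lambda(H)+2$.
\end{remark}

\subsection{Consequences for arbitrary convex formulations}

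A \emph{semidefinite extended formulation} of size $d$ expresses a polytope as an
affine image of an affine slice of the cone of $d\times d$ positive semidefinite
matrices. Linear extended formulations are a special case. The least size does
not increase when one passes to a face or to an affine image.
Lee, Raghavendra, and Steurer \cite{LRS} proved that the correlation polytope
$\conv\{\xi\xi^\top\mid\xi\in\{0,1\}^m\}$ requires size $2^{\Omega(m^{2/13})}$.
The reduction from this polytope to a knapsack set follows an idea of \cite{PV}.

\begin{theorem}[dichotomy for minor-closed classes]\label{thm:size}
Every graph $H$ with $\lambda(H)\ge4$ is the input-sharing graph of a network for
which each semidefinite extended formulation of $\conv(\G)$ has size
$2^{\Omega(\lambda(H)^{1/13})}$. Moreover, consider the one-layer networks whose
graphs lie in a minor-closed class $\mathcal H$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=28pt]
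\item If $\mathcal H$ omits some star, then a fixed order is tight, the polytopes
$\conv(\G)$ have linear extended formulations of polynomial size, and
\eqref{eq:problem} is solvable in polynomial time.
\item Otherwise, no fixed order is tight, these polytopes have no semidefinite
extended formulations of polynomial size, and \eqref{eq:problem} is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\lfloor\sqrt{\lambda(H)}\rfloor$. Take $k=m^2$ Boolean variables, denoted
by $\xi_i$ for $1\le i\le m$ and by $\xi_{ij},\xi'_{ij}$ for $i<j$. Impose
\[
\xi_i+\xi_j+2\xi_{ij}+\xi'_{ij}=3\qquad(i<j).
\]
Each $(\xi_1,\dots,\xi_m)$ extends to exactly one solution, in which
$\xi_{ij}=1-\xi_i\xi_j$. The left-hand sides lie in $\{0,\dots,5\}$. Multiplying
the equations by distinct powers of $6$ and adding them gives one equivalent
equation $c^\top\xi=\theta$, with $c>0$ and $0<\theta<\bar c$.

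Apply Lemma~\ref{lem:embed} to these data. The function $\psi+x_r-v_r$ is
nonnegative on $\G$, and its zeros there correspond to the Boolean solutions of
$c^\top\xi=\theta$. It thus defines a face of $\conv(\G)$ that maps affinely onto
the correlation polytope. The first claim follows from \cite{LRS}.

If $\mathcal H$ omits $K_{1,k}$, then $\lambda<k$ on $\mathcal H$, and
Corollary~\ref{cor:upper} gives (a). Otherwise $\mathcal H$ contains every
$K_{1,k}$, and the network of Lemma~\ref{lem:embed} on this graph has
$n_0+n_1=3k+2$. The first two assertions of (b) follow from
Theorem~\ref{thm:gap} and the size bound. Finally, for positive integers
$c_1,\dots,c_k$ and $\theta<\bar c$, the maximum of $-(\psi+x_r-v_r)$ is zero
exactly when the subset-sum equation $c^\top\xi=\theta$ has a Boolean solution.
This proves NP-hardness.
\end{proof}

\section{Uniformly Regular Networks and Deep Networks}\label{sec:other}

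We now vary the class of instances. Restricting it by a regularity condition
replaces $\lambda(H)$ by treewidth. Enlarging it to all depths leaves only the
sizes of the components.

\subsection{Uniform regularity and treewidth}

In Corollary~\ref{cor:forest}, the central unit stays undecided when the input of
one edge is fixed, but not when the inputs of all edges are fixed. This suggests
the following condition.

\begin{definition}[uniform regularity]
A one-layer instance is \emph{uniformly regular} if each unit $j$ satisfies the
following.
\begin{enumerate}[label=(R\arabic*),leftmargin=32pt]
\item For every admissible value of the inputs outside $T_j$, the pre-activation
$v_j$ takes both signs as $u_{T_j}$ varies.
\item We have $\delta_{T_j}^\top=\rho_jW_{j,T_j}$ for some $\rho_j\in\R$.
\end{enumerate}
\end{definition}

On an edge of a matching, (R1) is the regularity condition of \cite{AKY2}, and
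(R2) is the private part of the reduced-objective condition. We impose no rank or
objective condition on shared inputs.

For the converse part of the next theorem we use two published results.
First, for each planar graph $\Gamma$, every graph of sufficiently large
treewidth has $\Gamma$ as a minor \cite{RS}.
Second, for odd $k\ge3$ there is a linear functional $\Lambda$ on the functions on
$\{\pm1\}^k$ such that
\begin{equation}\label{eq:laurent}
\Lambda(1)=1,\qquad\Lambda\bigl((\xi_1+\dots+\xi_k)^2\bigr)=0,\qquad
\Lambda(q^2)\ge0\ \text{ if }\deg q\le\tfrac{k-1}2
\end{equation}
\cite{Grigoriev,Laurent}. The planar encoding in the proof is a variant of the
parity encoding of \cite{LHZ}.

\begin{theorem}[uniformly regular instances]\label{thm:regular}
Every uniformly regular instance satisfies $p_{\gamma^*}\in\Lc_{\tw(H)+1}$. In
particular, order $2$ is tight if $H$ is a forest. Conversely, for each $\omega$,
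every graph of sufficiently large treewidth is the input-sharing graph of a
uniformly regular instance that is not tight at order $\omega$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\alpha_j<0$, and let $\beta$ be the point of $[0,1]$
nearest to $\rho_j/|\alpha_j|$. Obtain $f'$ from $f$ by replacing $\alpha_jx_j$
with $\alpha_j\beta v_j$. Then
\begin{equation}\label{eq:replace}
f'-f=|\alpha_j|\bigl((1-\beta)x_j+\beta(x_j-v_j)\bigr)\in\Lc_1 .
\end{equation}
Fix the inputs outside $T_j$. On $\G$, the function $f'$ is then a constant plus
$(\rho_j-|\alpha_j|\beta)v_j$. If this coefficient is negative, then $\beta=0$,
and (R1) gives a maximizer with $v_j<0$. If it is positive, then $\beta=1$, and
there is a maximizer with $v_j>0$. If it is zero, there is a maximizer with
$v_j=0$. In each case \eqref{eq:replace} vanishes at a maximizer. Hence $f$ and
$f'$ have the same maximum on $\G$.

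The replacement preserves (R2). Repeating it, we reach an objective with
$N=\emptyset$, whose width is $\tw(H)$. Theorem~\ref{thm:upper} gives a
certificate for this objective, and adding the terms \eqref{eq:replace} gives one
for $f$.

\emph{A hard quadratic function.} Let $k=8\omega+1$. Place $\pm1$ variables
$y_{ab}$ on the $k\times k$ grid, and one more variable $y'_{ab}$ inside each
cell. Associate with this cell the triples
\[
(y_{ab},\,y_{a,b+1},\,y'_{ab}),\qquad(y_{a+1,b},\,y_{a+1,b+1},\,y'_{ab}).
\]
For each triple $(\eta_1,\eta_2,\eta_3)$, add a new $\pm1$ variable $\eta_4$ and
the penalty $(\eta_1+\eta_2+\eta_3-2\eta_4-1)^2$. This penalty can vanish exactly
when $\eta_1\eta_2\eta_3=1$. Add also the penalties $1-y_{aa}$.
If all penalties vanish, then $y_{ab}y_{a,b+1}$ does not depend on $a$, and hence
$y_{ab}=\xi_a\xi_b$ for some $\xi\in\{\pm1\}^k$. Conversely, every $\xi$ gives
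one common zero, whose coordinates are polynomials of degree at most $2$ in $\xi$.

Let $\Gamma$ join variables that occur in a common penalty. It is planar: the two
triangles of a cell can be drawn in that cell, with each $\eta_4$ inside its
triangle. Let $H$ have treewidth so large that $\Gamma$ is a minor of $H$.
Use one $\pm1$ variable $y_j$ for each vertex of $H$. Write the penalties in
multilinear form, and move each monomial to a vertex or edge of $H$ that
represents it. Add $1-y_iy_j$ for the edges inside branch sets, and $1-y_j$ for
the vertices in no branch set.

The total penalty $\psi$ is nonnegative at points that are constant on branch
sets. We give the terms $1-y_iy_j$ a large weight, so that $\psi>0$ at all other
points. The zeros of $\psi$ are then points $y(\xi)$ with coordinates of degree
at most $2$ in $\xi$. For large $M$, the function $F:=-\sum_{a,b}y_{ab}-M\psi$ has
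maximum $-1$, because $F(y(\xi))=-(\sum_a\xi_a)^2$ and $k$ is odd. By
\eqref{eq:laurent},
\begin{equation}\label{eq:isinggap}
\Lambda\bigl(F(y(\xi))\bigr)>\max F .
\end{equation}
This inequality survives small perturbations, positive scaling, and the addition
of constants. We may therefore assume that
\[
F=\sum_{j\in V}d_jy_j+\sum_{e=\{i,j\}\in E}d_ey_iy_j,
\qquad|d_j|\le1,\quad0<|d_e|\le1 .
\]

\emph{Realization by a network.} Let $n=|V|$. Give unit $j$ zero bias and a
private input $p_j\in[-n,n]$ of weight $1$. Orient the edges. For $e=(i,j)$, add
an input $t_e\in[-1,1]$ with weight $1$ in $v_i$ and weight $d_e$ in $v_j$. Put
\[
f:=\sum_j(2x_j-v_j+d_jp_j/n)-n^2-|E| .
\]
All degrees in $H$ are less than $n$, so the instance is uniformly regular.
On $\G$ we have $2x_j-v_j=\max_{y_j=\pm1}y_jv_j$. For fixed $y$, the maximum over
the inputs is attained at $p_j=ny_j$ and $t_e=y_i$ for $e=(i,j)$, and it equals
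$F(y)$. Thus $\gamma^*=\max F$.

Complete these inputs to a point $z(y)$ by setting $s_j=(1+y_j)/2$ and
$x_j=s_jv_j$. This point is feasible, its coordinates have degree at most $2$ in
$y$, and $f(z(y))=F(y)$. With $\ell_j:=v_j-p_j$, it satisfies
\[
x_j=s_j(n+\ell_j),\qquad x_j-v_j=(1-s_j)(n-\ell_j).
\]
Both $n\pm\ell_j$ are nonnegative combinations of $1$ and functions $1\pm y_i$.
Hence every generator \eqref{eq:box}--\eqref{eq:prod}, evaluated at $z(y)$, is a
nonnegative combination of products of at most two factors $(1\pm y_i)/2$. Each
such product equals its own square on the cube.

If $p_\gamma\in\Q_\omega$, it follows that $\gamma-F(y)$ is a sum of squares of
polynomials of degree at most $2\omega$ on the cube. After the substitution
$y=y(\xi)$, these degrees are at most $4\omega=(k-1)/2$. By \eqref{eq:laurent},
$\gamma\ge\Lambda(F(y(\xi)))$. Now \eqref{eq:isinggap} gives
$\gamma^{(\omega)}>\gamma^*$.
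\end{proof}

\subsection{Networks of arbitrary depth}

In a \emph{feedforward network}, the units are ordered and each $v_j$ is affine
in $u$ and in the outputs of earlier units; skip connections are allowed. The
variables of unit $j$ are $x_j$ and the variables occurring in $v_j$. Two units
are adjacent in $H$ if they have a variable in common. For one layer, this is the
input-sharing graph. We keep the constraints \eqref{eq:box}--\eqref{eq:eq}, where
$S_j$ is the set of inputs occurring in $v_j$. The set $\G$ is defined as before,
and Lemmas~\ref{lem:elementary}, \ref{lem:penalty}, and \ref{lem:gap} hold with
the same proofs.

\begin{theorem}[deep networks]\label{thm:deep}
Let $H$ be a connected graph with $n\ge2$ vertices. The least order that is tight
for all feedforward instances with graph $H$ lies between $n/2+1$ and $n+1$.
\end{theorem}

\begin{proof}
The upper bound is the standard argument of \cite{SA}. For $a\in\{0,1\}^V$,
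maximize $f$ subject to the linear generators and the equations $x_j=a_jv_j$.
This linear program is infeasible or has value at most $\gamma^*$. Its dual is
feasible, since the equations determine $x$ from $u\in\mathcal U$. Hence
$p_{\gamma^*}$ is a nonnegative combination of $1$ and the linear generators,
plus a linear combination of the $x_j-a_jv_j$. Multiply by $\chi_{V,a}$ and sum
over $a$. For Boolean $s$ we have $\chi_{V,a}a_j=\chi_{V,a}s_j$, so
Lemma~\ref{lem:elementary} gives $p_{\gamma^*}\in\Lc_{n+1}$.

For the lower bound, take a spanning tree $T$ of $H$ with root $r$. Call a vertex
a \emph{splitter} if it is the root or has at least two children, and a
\emph{switch} otherwise. There are at most as many splitters as childless
vertices, so the number $k$ of switches is at least $n/2$. We show that order $k$
is not tight.

All inputs range over $[0,1]$. There is an input $p_j$ for each switch $j$, an
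input $t_j$ for each child $j$ of a splitter, and an input $t_e$ for each edge
$e\notin T$. Define $\nu_j$ as in Lemma~\ref{lem:embed}. The \emph{demand} of the
root is $m_r:=\varepsilon\in(0,1/4]$. The demand of a unit $j$ with parent $i$ is
$m_j:=t_j$ if $i$ is a splitter, and $m_j:=p_i-x_i$ if $i$ is a switch. Set
\[
v_j:=\begin{cases}
p_j-m_j-\nu_j&\text{if $j$ is a switch},\\
m_j+\nu_j-\sum_{i\text{ child of }j}t_i&\text{if $j$ is a splitter}.
\end{cases}
\]
This network has graph $H$, and its units are undecided. On $\G$, a switch
satisfies $p_j-x_j=\min\{p_j,m_j+\nu_j\}$, which is nonnegative by induction from
the root. Therefore
\[
\psi:=\sum_{e\notin T}t_e+\sum_{j\text{ splitter}}x_j
+\sum_{j\text{ childless}}(p_j-x_j)
\]
is nonnegative on $\G$. Suppose that $\psi=0$ and that all $p_j$ are positive.
Then each unit with positive demand has a child with positive demand, which is
impossible in a finite tree. Thus $f_0:=-\sum_j(1-p_j)\le-1$ at the zeros of
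$\psi$ in $\G$.

Index $\xi\in\{0,1\}^k$ by the switches. For $\xi\ne0$, choose a switch with
$\xi_j=1$ that is closest to the root. Give demand $y$ to the nonroot units on
the path from $r$ to this switch, including the switch itself, and demand $0$ to
all other nonroot units. Define $z(\xi,y)$ by $t_j=m_j$, by $t_e=0$ for
$e\notin T$, by $x_j=s_j=0$ at the splitters, and by
\[
p_j=s_j=1-\xi_j,\qquad x_j=(1-\xi_j)(1-m_j)
\]
at the switches. Since $p_j-x_j=(1-\xi_j)m_j$, these values are consistent with
the prescribed demands. For $y\in[3/4,1]$ the point is feasible, and it satisfies
$\psi=0$, $f_0=-\sum_j\xi_j$, and $x_r-v_r=y-\varepsilon\ge1/2$. By
Lemma~\ref{lem:penalty}, the objective $f:=f_0-M\psi$ has $\gamma^*=-1$ for large
$M$.

The point $z(\xi,0)$ is an affine function of $\xi$. Let $z^0$ be the value of
this function at $\xi=0$. It satisfies $f=0$, $x_r-v_r=-\varepsilon$, and all
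other constraints. Let $\deg q\le k-1$. As in \eqref{eq:alternating}, $q(z^0)$ is
a signed sum of the values $q(z(\xi,0))$ with $\xi\ne0$. Since $z(\xi,y)$ is
affine in $y$, Lagrange interpolation expresses each of them through the values
$q(z(\xi,y_l))$ at $k$ fixed points $y_l\in[3/4,1]$. The coefficients depend on
neither $q$ nor $\varepsilon$. Hence \eqref{eq:extrapolate} holds for the points
$z(\xi,y_l)$ with $\kappa$ independent of $\varepsilon$. For small $\varepsilon$,
Lemma~\ref{lem:gap} with $\rho=k$ gives $\gamma^{(k)}>-1$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

For the formulation with activation bits, the graphs on which order $\omega$ is
always tight are characterized by the single excluded minor $K_{1,\omega}$.
Within minor-closed classes, stars also separate the networks that have exact
convex formulations of polynomial size from those that do not. Forests require
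unbounded order under edgewise regularity, and only order $2$ under uniform
regularity.

Two quantitative questions remain. Optimization takes time $2^{\lambda(H)}$ times
a polynomial, but our description of $\conv(\G)$ has size
$(n_0+n_1)^{O(\lambda(H)+1)}$; we do not know whether the exponent must grow with
$\lambda(H)$. It is also open to determine the exact order on each graph in the
settings of Theorems~\ref{thm:regular} and \ref{thm:deep}.

\appendix
\section{A Three-Unit Example That Is Not Tight at Order 2}\label{app:example}

The smallest graph that is not a matching is the path on three vertices. Let
$t_1,t_2\in[0,1]$, $p_1,p_2\in[-2,1]$, and $p_3\in[0,2]$. Define
\begin{gather*}
v_1=t_1+p_1,\qquad v_2=t_2+p_2,\qquad v_3=\tfrac16+p_3-t_1-t_2,\\
\psi=x_3+p_3+\sum_{i=1}^2(2-2x_i+v_i),\qquad f=-t_1-t_2-6\psi .
\end{gather*}
As in Corollary~\ref{cor:forest}, both edges are regular rank-one edges and
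satisfy the reduced-objective condition.

We first compute $\gamma^*$. On $\G$ we have
$2-2x_i+v_i=2-|v_i|\ge\min\{t_i,1-t_i\}$. If some $t_i\ge1/2$, then
$-f\ge t_i+6(1-t_i)\ge1$. Otherwise $\psi\ge x_3+t_1+t_2\ge1/6$, and again
$-f\ge1$. Equality holds at the point $z(1,0)$ of Lemma~\ref{lem:embed}, so
$\gamma^*=-1$.

Next, give weight $2/5$ to $z(0,0)$ and weight $1/5$ to each of $z(1,0)$,
$z(0,1)$, and $z(1,1)$. The only generator that is negative at one of these
points is $x_3-v_3$, whose values are $-\frac16,\frac56,\frac56,\frac{11}6$.
The values of an affine function $q$ satisfy $q_{00}=q_{10}+q_{01}-q_{11}$, so
the Cauchy--Schwarz inequality gives
\[
\tfrac13q_{00}^2\le\tfrac{54}{55}
\Bigl(\tfrac56q_{10}^2+\tfrac56q_{01}^2+\tfrac{11}6q_{11}^2\Bigr).
\]
The weighted average is therefore nonnegative on $\Q_2$. The average of $f$ is
$-4/5$. Since $\lambda(H)=2$, Theorem~\ref{thm:main} applies at order $3$, and
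\[
\gamma^{(2)}\ge-\tfrac45>-1=\gamma^{(3)}=\gamma^* .
\]

\end{document}
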